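# Short Proofs of Ito's Theorems on Superpositions of a Step or Sigmoid Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—*This article gives short proofs of the two main theorems of Ito (1991) on three-layered neural networks. Let $H$ be the Heaviside function. The approximation theorem says that a rapidly decreasing continuous function on $\mathbf R^n$ is a uniform limit, on the whole space, of finite sums $\sum_k a_kH(x\cdot\omega^{(k)}-t^{(k)})$ with unit vectors $\omega^{(k)}$. We prove it for every continuous function vanishing at infinity, using only a telescoping sum for $1/(1+it)$ and the Weierstrass theorem. No integral representation, Radon or Fourier transform, or duality argument enters. The representation theorem expresses a Schwartz function as an integral of step functions with an explicit weight. We prove it, with all of Ito's estimates on the weight, by the classical Fourier calculation and one estimate obtained by parts. Both theorems pass to unscaled sigmoid functions generated by spherically symmetric probability measures, under conditions on the Fourier transform of the measure.*

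**Keywords**—Three-layered neural network, Heaviside function, Sigmoid function, Resolvent identity, Integral representation, Uniform approximation on the whole space.

## 1. INTRODUCTION

Approximation by three-layered networks on compact sets was established by Cybenko (1989), Funahashi (1989), and Hornik, Stinchcombe, and White (1989). The whole space is harder, because a unit is constant along hyperplanes and an error made near the origin extends to infinity. Ito (1991) proved two theorems on the whole space. His Theorem 3.1 represents a Schwartz function as an integral of step functions. Its proof quotes the range theorem and the inversion formula for the Radon transform, and estimates a singular integral in even dimensions. His Theorem 4.1 replaces the integral by a finite sum, using a partition of the parameter space which must serve all points $x$ at once. The subject was continued by Ito (1992) and Chen, Chen, and Liu (1995). Kainen, Kůrková, and Vogt (2010) extended the representation to functions of finite smoothness and controlled decay.

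Other routes to approximation on the whole space are known. One may sample an integral representation and apply a uniform law of large numbers for half-spaces, in the manner of Barron (1992) and Yukich, Stinchcombe, and White (1995). Van Nuland (2024), treating general activation functions, averages ridge functions over rotations of the plane. He then controls the Riemann sums and the decay of the average, applies the Hahn–Banach theorem, and uses induction on the dimension. The closest work to ours is Buchholz and van Nuland (2023, Section 3). They show that a product of two resolvents of linear forms lies in the closed span of such resolvents, by integration against test functions, a Fourier transform, and two applications of Mazur's lemma. All these routes first construct an integral and then prove that it can be discretized uniformly.

We remove both steps. The product property of Buchholz and van Nuland follows from an explicit inequality for a finite sum (Lemma 2.1). The approximation theorem then follows by the algebra argument of Hornik et al., with $1/(1+it)$ in place of the trigonometric functions. The identity behind the lemma is a discrete form of the formula $1/(ab)=\int_0^1\{(1-s)a+sb\}^{-2}ds$ of Feynman (1949), and bounding the error of a sum by a total variation is a classical device. As far as we know, their use for this problem is new. **Lemma 2.1 and the proof of Theorem 4.1 form the entire proof of the approximation theorem**, and they can be read without Section 3.

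For the representation theorem we claim less. The proof in Section 3 treats odd and even $n$ together and needs none of Ito's lemmas or quoted theorems. However, that theorem contains the Radon inversion formula, and our derivation of this formula is the classical one (Natterer, 1986, Chapter II; Mao, Siegel, & Xu, 2024, Section 2). We do not improve on that step. The passage to sigmoid functions by convolution is Ito's idea. Section 5 contains two examples.

## 2. PRELIMINARIES

This section fixes the notation, states the two classical theorems we use, and proves two lemmas.

Let $n\ge1$. We put $H(t)=0$ for $t<0$ and $H(t)=1$ for $t>0$; the value $H(0)$ may be any fixed number in $[0,1]$. We write $C_0(\mathbf R^n)$ for the real continuous functions tending to $0$ at infinity, $\mathcal S(\mathbf R^n)$ for the Schwartz space, and $\mu$ for the surface measure on the unit sphere $\mathbf S^{n-1}$ (counting measure if $n=1$). The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

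**THEOREM A (Weierstrass).** A continuous function of $\theta_1,\dots,\theta_n$, with period $2\pi$ in each variable, is a uniform limit of polynomials in $e^{\pm i\theta_1},\dots,e^{\pm i\theta_n}$.

**THEOREM B (Fourier inversion).** The Fourier transform maps $\mathcal S(\mathbf R^n)$ onto itself, and $f(x)=(2\pi)^{-n}\int\hat f(\xi)e^{ix\cdot\xi}d\xi$ for $f\in\mathcal S(\mathbf R^n)$.

The Radon transform $\check f(t,\omega)$ is the integral of $f$ over the hyperplane $x\cdot\omega=t$. Ito's operator $L=2^{-n}\pi^{1-n}(-\partial_t^2)^{(n-1)/2}$ acts on $\varphi\in\mathcal S(\mathbf R)$ by

$$L\varphi(t)=\frac1{2(2\pi)^n}\int_{-\infty}^\infty|r|^{n-1}\hat\varphi(r)e^{irt}\,dr.\tag{2.1}$$

The Appendix checks that this agrees with his principal value formula.

For a spherically symmetric probability measure $\sigma$ on $\mathbf R^n$, the function $H_\sigma(t)=\int H(t-y\cdot\omega)\,d\sigma(y)$ does not depend on the unit vector $\omega$, and

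$$\int H((x-y)\cdot\omega-t)\,d\sigma(y)=H_\sigma(x\cdot\omega-t).\tag{2.2}$$

The first lemma turns a product into a sum. Set

$$\rho(t)=\frac1{1+it},\qquad t\in\mathbf R.$$

**LEMMA 2.1.** Let $u,v\in\mathbf R$, let $N$ be a positive integer, and put $u_k=u+\frac kN(v-u)$. Then

$$\Big|\rho(u)\rho(v)-i\sum_{k=1}^N\Big\{\rho\Big(u_k+\frac1N\Big)-\rho(u_k)\Big\}\Big|\le\frac{\pi+1}N.\tag{2.3}$$

*Proof.* We have

$$\rho(s)-\rho(t)=i(t-s)\rho(s)\rho(t).\tag{2.4}$$

Apply this to both sides of $\rho(u)-\rho(v)=\sum_{k=1}^N\{\rho(u_{k-1})-\rho(u_k)\}$ and divide by $i(v-u)$. We obtain

$$\rho(u)\rho(v)=\frac1N\sum_{k=1}^N\rho(u_{k-1})\rho(u_k),\tag{2.5}$$

which is also true if $u=v$. By eqns (2.4) and (2.5), the quantity inside the modulus in eqn (2.3) equals

$$\frac1N\sum_{k=1}^N\rho(u_k)\Big\{\rho(u_{k-1})-\rho\Big(u_k+\frac1N\Big)\Big\}.$$

Now $|\rho|\le1$ and $|\rho(u_k)-\rho(u_k+1/N)|\le1/N$. Since the $u_k$ are monotone in $k$,

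$$\sum_{k=1}^N|\rho(u_{k-1})-\rho(u_k)|\le\int_{-\infty}^\infty|\rho'(t)|\,dt=\int_{-\infty}^\infty\frac{dt}{1+t^2}=\pi.\tag{2.6}$$

These three bounds give eqn (2.3). □

The second lemma is the standard endpoint estimate for a Fourier integral. It is needed only in Section 3.

**LEMMA 2.2.** Let $m\ge0$ be an integer, $b\in\mathcal S(\mathbf R)$, and $a(r)=r^mb(r)$. Then, for all real $t$,

$$(1+|t|^{m+1})\Big|\int_0^\infty a(r)e^{irt}dr\Big|\le m!\,|b(0)|+\int_0^\infty\big(|a|+|a^{(m+1)}|\big)\,dr.$$

*Proof.* The derivatives of $a$ of order less than $m$ vanish at $0$. Integrating by parts $m+1$ times therefore gives

$$(-it)^{m+1}\int_0^\infty a(r)e^{irt}dr=m!\,b(0)+\int_0^\infty a^{(m+1)}(r)e^{irt}dr.$$

Add the trivial bound $|\int_0^\infty ae^{irt}dr|\le\int_0^\infty|a|\,dr$. □

## 3. THE INTEGRAL REPRESENTATION

Here we prove Ito's Theorem 3.1 and deduce his Corollaries 3.3 and 3.4. Let $D$ denote any finite product, possibly empty, of smooth vector fields on $\mathbf S^{n-1}$. Taking the generators of plane rotations gives the derivatives along great circles which Ito uses.

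**THEOREM 3.1.** Let $f\in\mathcal S(\mathbf R^n)$ and $g_f=\partial_tL\check f$. Then

$$f(x)=\iint H(x\cdot\omega-t)\,g_f(t,\omega)\,dt\,d\mu(\omega)\qquad\text{for all }x\in\mathbf R^n.\tag{3.1}$$

The weight has the following properties:

1. It is infinitely differentiable on $\mathbf R\times\mathbf S^{n-1}$, and it tends to $0$ with all its derivatives as $t\to\pm\infty$.
2. For each $k\ge0$ and each $D$, there is a constant $M$ with $|\partial_t^kDg_f(t,\omega)|\le M/(1+|t|^{n+k+1})$ for all $(t,\omega)$.
3. $\int g_f(t,\omega)\,dt=0$ for every $\omega$.
4. $g_f(-t,-\omega)=-g_f(t,\omega)$.

*Proof.* Set

$$P(t,\omega)=\frac1{2(2\pi)^n}\int_0^\infty r^{n-1}\hat f(r\omega)e^{irt}dr,\qquad h(t,\omega)=P(t,\omega)+P(-t,-\omega).$$

For fixed $\omega$, the function $\check f(\cdot,\omega)$ belongs to $\mathcal S(\mathbf R)$, and its Fourier transform is $r\mapsto\hat f(r\omega)$ by Fubini's theorem. Thus eqn (2.1) says that $L\check f=h$. Hence $g_f=\partial_th$, and item 4 follows from $h(-t,-\omega)=h(t,\omega)$. Theorem B in polar coordinates reads

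$$f(x)=2\int P(x\cdot\omega,\omega)\,d\mu(\omega)=\int h(x\cdot\omega,\omega)\,d\mu(\omega).\tag{3.2}$$

By the chain rule, $D[\hat f(r\omega)]$ is a finite sum of terms $c(\omega)r^{|\gamma|}(\partial^\gamma\hat f)(r\omega)$ with $c$ smooth. It is therefore a Schwartz function of $r$, with bounds uniform in $\omega$. So $P$ is smooth, and

$$\partial_t^jDP(t,\omega)=\frac{i^j}{2(2\pi)^n}\int_0^\infty r^{n-1+j}D[\hat f(r\omega)]\,e^{irt}dr.$$

Apply Lemma 2.2 with $m=n-1+j$, and treat $P(-t,-\omega)$ in the same way. This gives

$$|\partial_t^jDh(t,\omega)|\le\frac{M_{j,D}}{1+|t|^{n+j}},\qquad j\ge0.$$

Taking $j=k+1$ proves items 1 and 2, and in particular $g_f$ is integrable. Taking $j=0$ shows that $h\to0$ as $t\to\pm\infty$. This proves item 3 and gives

$$\int H(x\cdot\omega-t)\,g_f(t,\omega)\,dt=h(x\cdot\omega,\omega).$$

Integrate over $\omega$ and use eqn (3.2). □

**COROLLARY 3.2.** Let $f\in\mathcal S(\mathbf R^n)$ and let $\sigma$ be a spherically symmetric probability measure. Then

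$$f*\sigma(x)=\iint H_\sigma(x\cdot\omega-t)\,g_f(t,\omega)\,dt\,d\mu(\omega).\tag{3.3}$$

Suppose also that $\hat\sigma$ is infinitely differentiable and that $\hat\sigma(\xi)\ge c/(1+|\xi|^q)$ for some $c,q>0$. Then there is $v\in\mathcal S(\mathbf R^n)$ with $\hat v=\hat f/\hat\sigma$, and

$$f(x)=\iint H_\sigma(x\cdot\omega-t)\,g_v(t,\omega)\,dt\,d\mu(\omega).$$

*Proof.* Convolve eqn (3.1) with $\sigma$, using Fubini's theorem and eqn (2.2). This gives eqn (3.3).

A probability measure with an infinitely differentiable Fourier transform has finite moments of all orders (Feller, 1971, Section XV.4). Under the further hypotheses, all derivatives of $\hat\sigma$ are thus bounded, and those of $1/\hat\sigma$ grow at most polynomially. Hence $\hat f/\hat\sigma\in\mathcal S(\mathbf R^n)$. Since $f=v*\sigma$, it remains to apply eqn (3.3) to $v$. □

## 4. APPROXIMATION BY FINITE SUMS

The next theorem contains Ito's Theorem 4.1, since a rapidly decreasing continuous function vanishes at infinity. Its proof uses only Lemma 2.1 and Theorem A.

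**THEOREM 4.1.** Let $f\in C_0(\mathbf R^n)$ and $\varepsilon>0$. There are finitely many real numbers $a_k,t^{(k)}$ and unit vectors $\omega^{(k)}$ such that

$$\sup_{x\in\mathbf R^n}\Big|f(x)-\sum_ka_kH(x\cdot\omega^{(k)}-t^{(k)})\Big|<\varepsilon.\tag{4.1}$$

*Proof.* Let $W$ be the uniform closure of the complex linear span of the functions $\rho(\ell(x))$, where $\ell$ runs over the real affine functions on $\mathbf R^n$. It contains $1=\rho(0)$.

*The space $W$ is an algebra.* If $u$ and $v$ are affine functions of $x$, so are $u_k$ and $u_k+1/N$. Hence $\rho(u)\rho(v)\in W$ by Lemma 2.1. Multiplication is bilinear and continuous in the supremum norm, so $W$ is closed under products.

*The function $f$ belongs to $W$.* Substitute $x_j=\tan(\theta_j/2)$ with $|\theta_j|<\pi$. Then $f$ becomes a continuous function of $\theta$ which tends to $0$ at the boundary of the cube, and so has a continuous periodic extension. By Theorem A, $f$ is a uniform limit of polynomials in the functions

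$$e^{\pm i\theta_j}=\frac{1\pm ix_j}{1\mp ix_j}=2\rho(\mp x_j)-1.$$

These lie in $W$, and hence so does $f$.

*Passage to step functions.* Approximate $f$ within $\varepsilon/3$ by a finite combination of the functions $\rho(\ell)$, and take the real part. We get

$$\Big|f(x)-c-\sum_j\varphi_j(x\cdot\omega_j)\Big|\le\frac\varepsilon3\qquad\text{for all }x,\tag{4.2}$$

with $\varphi_j\in C_0(\mathbf R)$ and $|\omega_j|=1$. The constant $c$ collects the terms with constant $\ell$. Letting $x\to\infty$ along a line perpendicular to none of the $\omega_j$ shows that $|c|\le\varepsilon/3$, so we may drop $c$ at that cost.

Finally, every $\varphi\in C_0(\mathbf R)$ is uniformly continuous and small at infinity. It is therefore the uniform limit, as $m\to\infty$, of the staircases

$$\sum_{|k|\le m^2}\Big\{\varphi\Big(\frac km\Big)-\varphi\Big(\frac{k-1}m\Big)\Big\}H\Big(t-\frac km\Big).\tag{4.3}$$

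Replace the $\varphi_j$ by such staircases with total error less than $\varepsilon/3$. □

*Remark 4.1.* The distance between $u(x)$ and $v(x)$ is in general unbounded in $x$. This causes no error at infinity, because $\rho$ traces a curve of finite length $\pi$. Thus eqn (2.6) does the work of Ito's partition. The function $e^{it}$ has an exact product rule, but it is not a uniform limit of finite staircases on the whole line.

The following corollary contains Ito's Corollaries 4.2 and 4.3.

**COROLLARY 4.2.** Let $f\in C_0(\mathbf R^n)$ and let $\sigma$ be a spherically symmetric probability measure. Then $f*\sigma$ is a uniform limit on $\mathbf R^n$ of finite sums $\sum_ka_kH_\sigma(x\cdot\omega^{(k)}-t^{(k)})$ with unit vectors $\omega^{(k)}$. If $\hat\sigma$ has no zeros, so is $f$.

*Proof.* Convolution with $\sigma$ does not increase the supremum norm. The first assertion thus follows from eqns (4.1) and (2.2).

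For the second, we may assume that $f\in\mathcal S(\mathbf R^n)$ and that $\hat f$ has compact support, since such functions are dense in $C_0(\mathbf R^n)$. As $\hat\sigma$ is real, even, continuous, and nowhere zero, $\hat f/\hat\sigma$ is integrable and its inverse Fourier transform $v$ is real. By the Riemann–Lebesgue lemma $v\in C_0(\mathbf R^n)$, and by Fubini's theorem $v*\sigma=f$. Apply the first assertion to $v$. □

## 5. OTHER EXAMPLES

The first example shows the construction in a concrete case. The second allows the activation function to be scaled.

*Example 5.1.* By eqns (2.5) and (2.6), $\rho(u)\rho(v)$ is within $\pi/N$ of $N^{-1}\sum_{k=1}^N\rho(u_k)^2$. Put $\psi(t)=\operatorname{Re}\rho(t)^2=(1-t^2)/(1+t^2)^2$. Take $u=x_1$ and $v=\pm x_2$, average over the two signs, and take real parts. For all $x\in\mathbf R^2$ we obtain

$$\Big|\frac1{(1+x_1^2)(1+x_2^2)}-\frac1{2N}\sum_{k=1}^N\sum_\pm\psi\Big(\frac{(N-k)x_1\pm kx_2}N\Big)\Big|\le\frac\pi N.$$

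*Example 5.2.* Suppose that finite combinations of the functions $\kappa(\lambda t+b)$, with $\lambda,b\in\mathbf R$, approximate every element of $C_0(\mathbf R)$ uniformly. Using them in place of the staircases (4.3), we find that finite combinations of the functions $\kappa(w\cdot x+b)$ approximate every element of $C_0(\mathbf R^n)$ uniformly. This recovers the reduction to one dimension in van Nuland (2024, Section 3). It applies to $\kappa(t)=\max(t,0)$, whose shifts generate all continuous piecewise linear functions with compact support and finitely many pieces.

## 6. SUMMARY

1. A product of two values of $1/(1+it)$ is approximated by an explicit linear combination of its values, with an error bound independent of the arguments (Lemma 2.1).
2. With the Weierstrass theorem, this proves Ito's approximation theorem for all of $C_0(\mathbf R^n)$, without an integral representation (Theorem 4.1).
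3. His representation theorem for Schwartz functions, with all four properties of the weight, follows from the classical Fourier calculation and integration by parts (Theorem 3.1).
4. The versions for an unscaled sigmoid function $H_\sigma$ follow by convolution, under the stated conditions on $\hat\sigma$ (Corollaries 3.2 and 4.2).

## APPENDIX

We verify that the operator (2.1) is the one written out in Ito (1991), so that the weight in Theorem 3.1 is exactly his. For odd $n$, his operator is $(-1)^{(n-1)/2}2^{-n}\pi^{1-n}\partial_t^{n-1}$, and the agreement is immediate from Theorem B.

For even $n$, his operator sends $\varphi\in\mathcal S(\mathbf R)$ to

$$d_n\int_0^\infty p^{-n}\Big\{\varphi(t+p)+\varphi(t-p)-2\sum_{0\le j<n/2}\frac{p^{2j}}{(2j)!}\varphi^{(2j)}(t)\Big\}dp,\qquad d_n=\frac{(-1)^{n/2}(n-1)!}{(2\pi)^n}.\tag{A.1}$$

Put $E(s)=\cos s-\sum_{0\le j<n/2}(-1)^js^{2j}/(2j)!$. By Theorem B, the expression in braces equals $\pi^{-1}\int\hat\varphi(r)e^{irt}E(rp)\,dr$. The function $E$ is even, is $O(s^n)$ at $0$, and is $O(s^{n-2})$ at infinity. Hence $\int_0^\infty p^{-n}|E(rp)|\,dp$ is a finite constant times $|r|^{n-1}$. By Fubini's theorem, (A.1) equals

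$$\frac{d_n}\pi\Big(\int_0^\infty s^{-n}E(s)\,ds\Big)\int_{-\infty}^\infty|r|^{n-1}\hat\varphi(r)e^{irt}dr.$$

In the first integral, integrate by parts $n-1$ times. The boundary terms are $O(s)$ at $0$ and $O(1/s)$ at infinity, and $E^{(n-1)}(s)=(-1)^{n/2}\sin s$. Therefore

$$\int_0^\infty s^{-n}E(s)\,ds=\frac{(-1)^{n/2}}{(n-1)!}\int_0^\infty\frac{\sin s}s\,ds=\frac{(-1)^{n/2}\pi}{2(n-1)!}.$$

The constant in front of the $r$-integral is thus $1/(2(2\pi)^n)$, as in eqn (2.1). □
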